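\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[total={6.15in,8.25in}]{geometry}
\usepackage{mdframed}
\mdfsetup{nobreak=true}
\renewcommand{\labelenumi}{(\roman{enumi})}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\prox}{prox}
\newcommand{\ba}{\mathbf{a}}\newcommand{\bd}{\mathbf{d}}\newcommand{\be}{\mathbf{e}}
\newcommand{\bs}{\mathbf{s}}\newcommand{\bt}{\mathbf{t}}\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}\newcommand{\bw}{\mathbf{w}}\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}\newcommand{\bz}{\mathbf{z}}
\newcommand{\bA}{\mathbf{A}}\newcommand{\bB}{\mathbf{B}}
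\newcommand{\bP}{\mathbf{P}}\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\ze}{\boldsymbol{\zeta}}\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bla}{\boldsymbol{\lambda}}\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}\newcommand{\J}{\mathcal{J}}
\newcommand{\M}{\mathcal{M}}\newcommand{\cL}{\mathcal{L}}
\newcommand{\sfM}{\mathsf{M}}\newcommand{\sfN}{\mathsf{N}}\newcommand{\sfT}{\mathsf{T}}
\allowdisplaybreaks

\begin{document}

\title{\bf Iterative support shrinking for $\ell_p$-$\ell_q$ minimization\\ with a fixed number of inner iterations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.}
The iterative support shrinking algorithm of Liu, Zhao and Wu for $\ell_p$-$\ell_q$ minimization ($0<p<1\le q<\infty$) is known to converge when every subproblem passes a relative error test. We show that the test can be omitted. Once the weights are capped, a fixed number of warm-started ADMM iterations per subproblem is enough, and a single one is enough if the penalty parameter is large. For every $q\ge1$, all data and every starting point, the whole sequence converges to a stationary point of the original objective, although neither of its terms need have a Lipschitz gradient. For $q=1$ we prove in addition that the convergence is always linear, and that the original algorithm reaches its limit in finitely many steps.

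\medskip
\noindent\textbf{Keywords.} non-Lipschitz optimization, support shrinking, nonconvex ADMM, nonsmooth fidelity, linear convergence, finite termination

\medskip
\noindent\textbf{Mathematics subject classification (2020).} 90C26, 90C30, 65K05, 94A12

\section{Introduction}

A standard way to recover a sparse signal from noisy measurements $\by\in\R^{\sfM}$, taken with a matrix $\bA\in\R^{\sfM\times\sfN}$, is to solve
\begin{equation}\label{eq:prob}
 \min_{\bx\in\R^{\sfN}}\ \E(\bx):=\|\bx\|_p^p+\frac1{q\alpha}\|\bA\bx-\by\|_q^q,
\end{equation}
where $0<p<1\le q<\infty$ and $\alpha>0$. The exponent $q=2$ suits Gaussian noise, while smaller exponents, above all $q=1$, protect against outliers.

Liu, Zhao and Wu~\cite{LZW} solve~\eqref{eq:prob} by the inexact iterative support shrinking algorithm with proximal linearization (InISSAPL). Each step is a strongly convex weighted $\ell_1$ problem on the current support. Their main result~\cite[Theorem 4.5]{LZW} states that the iterates converge to a stationary point, provided that each subproblem is solved until a subgradient is small relative to the step. In their computations, the subproblems are treated by the alternating direction method of multipliers (ADMM) with a bounded number of iterations. The theorem does not cover this truncation. For $q=1$, its hypothesis can even force exact solutions (Proposition~\ref{prop:motiv}). Three lines of work bear on this gap.

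The first line analyzes inexact descent methods through the Kurdyka--\L ojasiewicz (KL) property. The relative error test comes from~\cite{ABS}. In related settings it can be replaced by absolute errors of order $k^{-a}$, $a>1$~\cite{SunInexact}, or by a computable test on function values~\cite{BPR}. The required accuracy still tends to zero. For $q=2$, linear convergence is known when the limit is a local minimizer~\cite{HLMY}. For smooth fidelities, rates for reweighted $\ell_1$ methods in terms of the KL exponent are given in~\cite{WZW}.

The second line applies ADMM directly to the nonconvex problem~\cite{LiPong,WYZ}, possibly with reweighting in each iteration~\cite{SunADMM}. These analyses need a block with a Lipschitz gradient, which controls the multipliers. Problem~\eqref{eq:prob} has no such term when $q<2$. The usual remedies are to smooth the fidelity~\cite{Wen} or to let the penalty parameter tend to infinity~\cite{Yuan}.

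The third line is the closest to ours. Zhang and Luo~\cite{ZL1,ZL2} obtain a convergent single-loop method with constant parameters by adding a slowly averaged proximal center and taking short dual steps. Their theory concerns smooth objectives on polyhedra and rests on a polyhedral error bound. It does not cover fidelities with $1<q<2$, which are neither polyhedral nor Lipschitz differentiable.

Here we prove that the accuracy test in InISSAPL may be skipped at any or all iterations. We only keep the ADMM variables from one subproblem to the next and cap the weights. The cap becomes inactive after finitely many steps. Our results hold for all $\bA$, $\by$, $\alpha$ and every starting point.
\begin{enumerate}
\item For every $q\ge1$ and every penalty parameter $\rho>0$, an explicit number $\sfT$ of inner iterations guarantees convergence of the whole sequence to a stationary point of $\E$. For large $\rho$, $\sfT=1$ (Theorem~\ref{thm:main}). This theorem contains~\cite[Theorem 4.5]{LZW}.
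\item For $q=1$ the convergence is R-linear, with no assumption on the limit. Under the hypotheses of~\cite{LZW}, the sequence is eventually constant (Theorem~\ref{thm:q1}).
\end{enumerate}
The inner method is ordinary ADMM, without smoothing, averaging or damping. To our knowledge, no result of this kind was available for $1\le q<2$. The idea of adding a primal-dual gap to a Moreau envelope is taken from~\cite{ZL1}. We combine it with an error bound that holds uniformly over all \emph{separable} convex functions, and with a term that looks a fixed number of ADMM iterations ahead.

Section~\ref{sec:pre} fixes the notation. Section~\ref{sec:alg} explains the difficulty with the test and states the algorithm. Section~\ref{sec:conv} contains the convergence analysis, and section~\ref{sec:impl} the explicit inner iteration. Conclusions are drawn in section~\ref{sec:concl}.

\section{Some notations and preliminaries}\label{sec:pre}

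We write $\|\cdot\|$ for the Euclidean norm and $\partial$ for the limiting subdifferential. Put $\phi(x)=x^p$ and $F(\bt)=\frac1{q\alpha}\|\bt-\by\|_q^q$. A point $\bx$ is \emph{stationary} if $0\in\partial\E(\bx)$. By~\cite[section 2]{LZW}, this means that some $\bmu\in\partial F(\bA\bx)$ satisfies
\begin{equation}\label{eq:stat}
 \sgn(x_j)\phi'(|x_j|)+(\bA^T\bmu)_j=0,\quad\forall j\in\supp(\bx).
\end{equation}

Let $\bA_S$ consist of the columns of $\bA$ indexed by $S$. We fix any $c>0$ with
\begin{equation}\label{eq:c}
 \phi'(c)>G:=\alpha^{-1}\|\by\|_q^{q-1}\max_j\|\bA_{\{j\}}\|_q,
\end{equation}
where $0^0=1$. Following Lu~\cite{Lu}, let $\phi_c$ equal $\phi$ on $[c,\infty)$, and equal the tangent of $\phi$ at $c$ on $[0,c]$. Then $\phi_c$ is concave, $\phi_c\ge\phi$, and $\phi_c'=\min\{\phi',\phi'(c)\}$ is Lipschitz with constant $L_c=p(1-p)c^{p-2}$.

For a nonempty index set $S$, let $\bB=\bA_S$ and $\Phi(\bz)=\sum_{j\in S}\phi_c(|z_j|)$, $\bz\in\R^S$. Points of $\R^S\times\R^{\sfM}$ are written $\bw=(\bs,\bt)$. We denote by $\bP$ and $\bQ$ the orthogonal projections onto
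\[
 X=\{(\bz,\bB\bz):\bz\in\R^S\}\quad\text{and}\quad X^\perp=\{(-\bB^T\bmu,\bmu):\bmu\in\R^{\sfM}\}.
\]
The following lemma is a form of Stewart's bound on scaled projections~\cite{Stewart}.

\begin{lemma}\label{lem:chi}
There is $\chi\ge1$, depending only on $\bA$, with the following property for every $S$. If $\be\in X^\perp$ and $d_ie_i>0$ whenever $d_i\ne0$, then $\|\bd\|\le\chi\|\bQ\bd\|$.
\end{lemma}

\begin{proof}
For fixed $\be$, these vectors $\bd$ form a closed cone that depends only on the signs of $\be$. Its nonzero elements satisfy $\langle\bd,\be\rangle>0$, so they are not in $X$. Hence $\|\bQ\bd\|$ is bounded away from zero on the unit vectors of the cone. There are finitely many sign patterns and sets $S$.
\end{proof}

\section{Motivation and the proposed algorithm}\label{sec:alg}

Let $\beta>0$. Given $\bx^{(k)}$, take $S=\supp(\bx^{(k)})$ and $\bz^{(k)}=\bx^{(k)}_S$, and define
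\[
 g^{(k)}(\bs,\bt)=\Phi(\bz^{(k)})+\sum_{j\in S}\phi_c'(|z_j^{(k)}|)\big(|s_j|-|z_j^{(k)}|\big)+\frac\beta2\|\bs-\bz^{(k)}\|^2+F(\bt).
\]
The properties of $\phi_c$ give
\begin{equation}\label{eq:major}
 \frac\beta2\|\bs-\bz^{(k)}\|^2\le g^{(k)}(\bs,\bt)-\Phi(\bs)-F(\bt)\le\frac{L_c+\beta}2\|\bs-\bz^{(k)}\|^2.
\end{equation}
Apart from the cap and an additive constant, the subproblem of~\cite{LZW} is to minimize the $\beta$-strongly convex function $\hat\E^{(k)}(\bz)=g^{(k)}(\bz,\bB\bz)$. Every point $\hat\bz$ accepted by InISSAPL passes the test
\begin{equation}\label{eq:test}
 \|\hat\bu\|\le\frac\beta2\|\hat\bz-\bz^{(k)}\|\quad\text{for some }\hat\bu\in\partial\hat\E^{(k)}(\hat\bz).
\end{equation}
Such tests are known to be hard to enforce for nonsmooth subproblems; compare~\cite{BPR}. The reason is elementary.

\begin{proposition}\label{prop:motiv}
Let $\bz^\star$ minimize $\hat\E^{(k)}$. Suppose that $\partial\hat\E^{(k)}(\bz^\star)$ contains the closed ball about $0$ of radius $\delta>\frac\beta2\|\bz^\star-\bz^{(k)}\|$. Then only $\bz^\star$ passes~\eqref{eq:test}.
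\end{proposition}

\begin{proof}
Let $\hat\bz\ne\bz^\star$ and $\hat\bu\in\partial\hat\E^{(k)}(\hat\bz)$. Compare $\hat\bu$ with the subgradient $\delta(\hat\bz-\bz^\star)/\|\hat\bz-\bz^\star\|$ at $\bz^\star$. Strong monotonicity gives $\|\hat\bu\|\ge\delta+\beta\|\hat\bz-\bz^\star\|>\frac\beta2\|\hat\bz-\bz^{(k)}\|$.
\end{proof}

This already occurs for $q=1$, $\bB=\by=1$ and $\alpha p<1$, whenever $\bz^{(k)}$ is near the local minimizer $1$. We therefore count inner iterations instead of measuring their accuracy.

One ADMM iteration, or \emph{sweep}, for minimizing $g^{(k)}$ over $X$ with penalty $\rho>0$ is the map
\begin{equation}\label{eq:sweep}
 \bw=\prox_f(\ze),\qquad\bv=\ze-\bw\in\partial f(\bw),\qquad\J_f\ze=\bP\bw+\bQ\bv,
\end{equation}
with $f=g^{(k)}/\rho$. Here $\prox_f(\ze)$ minimizes $f+\frac12\|\cdot-\ze\|^2$. The state $\ze$ stores the primal variable $\bP\ze$ and the multiplier $\rho\bQ\ze$; see section~\ref{sec:impl}. We put
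\[
 Z(\bz,\bmu)=(\bz,\bB\bz)+\rho^{-1}(-\bB^T\bmu,\bmu).
\]

\begin{mdframed}[frametitle={TrISSAPL: Truncated Iterative Support Shrinking Algorithm with Proximal Linearization},frametitlerule=true]
\noindent\textbf{Initialization:} Choose $\bx^{(0)}\in\R^{\sfN}$, $\beta,\rho>0$, $c$ as in~\eqref{eq:c}, and an integer $\sfT\ge1$.

\noindent\textbf{Iteration:} For $k=0,1,\dots$:
\begin{enumerate}
\item[1.] Set $S=S^{(k)}=\supp(\bx^{(k)})$. If $S=\emptyset$, all further iterates are $0$. If $k=0$ or $S^{(k)}\ne S^{(k-1)}$, reset $\ze^{(k)}=Z(\bz^{(k)},\bmu)$ with any $\bmu\in\partial F(\bB\bz^{(k)})$.
\item[2.] Compute $\hat\bz$ and $\ze^{(k+1)}$ in either of two ways.
\begin{enumerate}
\item[(A)] Perform at least $\sfT$ sweeps~\eqref{eq:sweep}, starting from $\ze^{(k)}$. Let $\hat\bz$ be the $\bs$-part of the last $\bw$, and let $\ze^{(k+1)}$ be the last state.
\item[(B)] Find $\hat\bz,\hat\bu$ satisfying~\eqref{eq:test} by any method. Write $\hat\bu=\bxi+\bB^T\bmu$ with $(\bxi,\bmu)\in\partial g^{(k)}(\hat\bz,\bB\hat\bz)$, and set $\ze^{(k+1)}=Z(\hat\bz,\bmu)$.
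\end{enumerate}
\item[3.] Let $\bx^{(k+1)}$ equal $\hat\bz$ on $S$ and zero elsewhere.
\end{enumerate}
\end{mdframed}

\begin{remark}
Every sequence generated by InISSAPL is a run of TrISSAPL that uses only (B). Indeed, its nonzero entries are bounded away from zero~\cite[Theorem 4.3]{LZW}, and we may take $c$ below this bound. The parameters $\rho$ and $\sfT$ then have no effect on $\{\bx^{(k)}\}$. At the other extreme, using only (A) with one sweep gives a single-loop method.
\end{remark}

\section{Convergence analysis}\label{sec:conv}

Fix any $\Lambda\ge L_c+2\beta$ and define
\begin{equation}\label{eq:const}
 \tau=\lceil80\chi\rceil,\quad
 \theta=\min\Big\{1,\frac{\beta\rho}{8\tau^4\Lambda^2(1+\sqrt{\rho/\beta})}\Big\},\quad
 \sigma=\frac{2\tau}{\theta^2},\quad
 \Gamma=\frac{\tau^6\Lambda^2}{\theta^4\beta}.
\end{equation}
Throughout this section we assume that
\begin{equation}\label{eq:T}
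 \sfT\ge\frac{1000\,\Gamma}{\theta\rho}.
\end{equation}
For large $\rho$ we have $\theta=1$, and the right-hand side tends to zero as $\rho\to\infty$.

A \emph{stage} is a maximal run of iterations with the same nonempty support. Since the supports decrease, there are at most $\sfN$ stages. We work within one stage, so that $S$ and $X$ are fixed.

We first construct a merit function for ADMM. Call a finite function $f(\bs,\bt)$ \emph{admissible} if $f-\frac b2\|\bs\|^2$ is a sum of convex functions of single coordinates, where $b=\beta/\rho$. The partial inverse of $\partial f$~\cite{Spingarn} is the operator $\M$ with graph
\[
 \{(\bP\bw+\bQ\bv,\ \bQ\bw+\bP\bv):\bv\in\partial f(\bw)\}.
\]
It is monotone, since exchanging the $\bQ$-components preserves inner products. By~\eqref{eq:sweep}, $\bu\in\M(\ze)$ holds exactly when $\J_f(\ze+\bu)=\ze$. So $\J_f$ is the resolvent of $\M$ and is firmly nonexpansive, as in~\cite{EB}. In particular, the residuals $\bu_j=\J_f^j\ze-\J_f^{j+1}\ze$ satisfy
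\begin{equation}\label{eq:firm}
 \|\bu_{j+1}\|^2+\|\bu_j-\bu_{j+1}\|^2\le\|\bu_j\|^2.
\end{equation}

For $\kappa\in\{\tau,\sigma\}$, consider the strongly convex function
\[
 h_\kappa(\bw)=f(\bw)-\langle\bQ\ze,\bw\rangle+\frac\kappa2\|\bQ\bw\|^2+\frac1{2\kappa}\|\bP(\bw-\ze)\|^2.
\]
Let $U_\kappa(\ze)$ be its minimum over $X$, attained at $\hat\bw_\kappa$. Let $D_\kappa(\ze)$ be its unconstrained minimum, attained at $\bar\bw_\kappa$. We set $W_\kappa=2U_\kappa-D_\kappa$ and
\begin{equation}\label{eq:V}
 V_f(\ze)=(1-\theta)W_\sigma(\ze)+\theta\Big(W_\tau(\ze)+\tau\sum_{j=0}^{\tau-1}\|\bu_j\|^2\Big).
\end{equation}
This function is used only in the analysis. As $D_\kappa\le U_\kappa$ and $U_\sigma\le U_\tau$, we have
\begin{equation}\label{eq:Vlow}
 V_f(\ze)\ge U_\sigma(\ze)\ge f(\hat\bw_\sigma)\ge\min_Xf.
\end{equation}

The error bound in part (i) below is where separability is used. Its constant does not depend on $f$ or $\kappa$.

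\begin{lemma}\label{lem:eb}
Let $f$ be admissible and $\ba_\kappa=\kappa^{-1}\bP(\ze-\bar\bw_\kappa)+\bQ\bar\bw_\kappa$.
\begin{enumerate}
\item We have $\ba_\kappa\in\M(\ze-\kappa\ba_\kappa)$ and $\|\bar\bw_\kappa-\hat\bw_\kappa\|\le\chi\|\bQ\bar\bw_\kappa\|\le\chi\|\ba_\kappa\|$.
\item Suppose that
\begin{equation}\label{eq:pair}
 \bv\in\partial f(\bw),\qquad\ze=\bP\bw+\bQ\bv,\qquad\bu=\bQ\bw+\bP\bv.
\end{equation}
Then $\|\ba_\kappa\|\le\|\bu\|$, $\|\bu_j\|\le\|\bu\|$ for all $j\ge0$, and
\[
 \|\hat\bw_\kappa-\bw\|\le2\kappa\|\bu\|,\qquad
 \big|D_\kappa(\ze)-f(\bw)+\langle\bv,\bQ\bw\rangle\big|\le\frac\kappa2\|\bu\|^2.
\]
In particular, $V_f(\ze)=f(\bw)$ if $\bu=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
We omit the index $\kappa$.

(i) By optimality, $\bar\bv=\bQ\ze-\kappa\bQ\bar\bw+\kappa^{-1}\bP(\ze-\bar\bw)$ belongs to $\partial f(\bar\bw)$. Since $\bP\bar\bw+\bQ\bar\bv=\ze-\kappa\ba$ and $\bQ\bar\bw+\bP\bar\bv=\ba$, the inclusion follows. There is also $\hat\bv\in\partial f(\hat\bw)$ with $\bP\hat\bv=\kappa^{-1}\bP(\ze-\hat\bw)$. Put
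\[
 \bd=\bar\bw-\hat\bw,\qquad\be=\bar\bv-\hat\bv+\bd/\kappa.
\]
Then $\bP\be=0$. Since $f$ is separable, $\partial f$ is monotone in each coordinate, so $d_ie_i\ge d_i^2/\kappa$. Lemma~\ref{lem:chi} applies, and $\bQ\bd=\bQ\bar\bw=\bQ\ba$.

(ii) Since $\bu\in\M(\ze)$, monotonicity gives $\langle\bu-\ba,\ba\rangle\ge0$, whence $\|\ba\|\le\|\bu\|$. Applying~\eqref{eq:firm} to the orbit of $\ze+\bu$ gives $\|\bu_j\|\le\|\bu\|$. From $\bar\bw-\bw=-\kappa\bP\ba+\bQ\ba-\bQ\bu$ and (i),
\[
 \|\hat\bw-\bw\|\le(\kappa+1+\chi)\|\bu\|\le2\kappa\|\bu\|.
\]
The upper bound for $D$ follows from $D\le h(\bw)$. For the lower bound, the subgradient inequality shows that every $\bw'$ satisfies
\[
 h(\bw')-f(\bw)+\langle\bv,\bQ\bw\rangle
 \ge\langle\bP\bv,\bP(\bw'-\bw)\rangle+\frac1{2\kappa}\|\bP(\bw'-\bw)\|^2\ge-\frac\kappa2\|\bP\bv\|^2.\qedhere
\]
\end{proof}

Next we show that each sweep decreases the merit function.

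\begin{lemma}\label{lem:sweep}
If $f$ is admissible, then $V_f(\J_f\ze)\le V_f(\ze)-\frac\theta{40}\|\ze-\J_f\ze\|^2$ for every $\ze$.
\end{lemma}

\begin{proof}
By strong convexity of $h_\kappa$, the functions $U_\kappa$ and $D_\kappa$ are differentiable, with
\[
 \nabla U_\kappa=\kappa^{-1}\bP(\ze-\hat\bw_\kappa),\qquad\nabla D_\kappa=(\bP-\bQ)\ba_\kappa.
\]
Both gradients are $1/\kappa$-Lipschitz. For $U_\kappa$ this is the usual property of a Moreau envelope. For $D_\kappa$ it follows from $\ba_\kappa\in\M(\ze-\kappa\ba_\kappa)$ and monotonicity. Thus
\[
 \nabla W_\kappa=\ba_\kappa+\frac2\kappa\bP(\bar\bw_\kappa-\hat\bw_\kappa)
\]
is $3/\kappa$-Lipschitz. Since $\bu_0\in\M(\ze-\bu_0)$, monotonicity also gives
\[
 0\le\langle\bu_0-\ba_\kappa,\kappa\ba_\kappa-\bu_0\rangle\le(\kappa-1)\langle\bu_0-\ba_\kappa,\ba_\kappa\rangle.
\]
Hence $\langle\ba_\kappa,\bu_0\rangle\ge\|\ba_\kappa\|^2$ and $\|\ba_\kappa\|\le\|\bu_0\|$. By Lemma~\ref{lem:eb}(i),
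\begin{equation}\label{eq:Wstep}
 W_\kappa(\ze-\bu_0)-W_\kappa(\ze)\le-\langle\nabla W_\kappa(\ze),\bu_0\rangle+\frac3{2\kappa}\|\bu_0\|^2
 \le-\|\ba_\kappa\|^2+\frac{4\chi}\kappa\|\bu_0\|^2.
\end{equation}

The vector $\ba_\tau$ may be much shorter than $\bu_0$, and the sum in~\eqref{eq:V} makes up for this. Under one sweep, $\tau\sum_{j<\tau}\|\bu_j\|^2$ decreases by
\[
 \Delta=\tau\big(\|\bu_0\|^2-\|\bu_\tau\|^2\big).
\]
By~\eqref{eq:firm} and the Cauchy--Schwarz inequality, $\|\bu_0-\bu_j\|\le\sqrt\Delta$ for $j\le\tau$.

Let $\ze'=\ze-\tau\ba_\tau$. Then $\J_f(\ze'+\ba_\tau)=\ze'$, so $\|\J_f^{j+1}\ze-\ze'\|\le\|\J_f^j\ze-\ze'\|+\|\ba_\tau\|$. Consequently $\|\ze-\J_f^\tau\ze\|\le3\tau\|\ba_\tau\|$. In other words, the mean of $\bu_0,\dots,\bu_{\tau-1}$ has norm at most $3\|\ba_\tau\|$. Therefore
\[
 \|\bu_0\|^2\le\big(3\|\ba_\tau\|+\sqrt\Delta\big)^2\le10\big(\|\ba_\tau\|^2+\Delta\big).
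\]
Combining this with~\eqref{eq:Wstep}, $4\chi/\sigma\le\theta/40$ and $4\chi/\tau\le1/20$, we obtain
\[
 V_f(\J_f\ze)-V_f(\ze)\le\Big(\frac\theta{40}+\frac\theta{20}-\frac\theta{10}\Big)\|\bu_0\|^2.\qedhere
\]
\end{proof}

We also need to know how the merit function reacts to a change of the subproblem.

\begin{lemma}\label{lem:switch}
Let $f$ and $f+\psi$ be admissible, where $\psi$ depends only on $\bs$ and is $\ell$-Lipschitz. If~\eqref{eq:pair} holds, then
\[
 V_{f+\psi}(\ze)\le V_f(\ze)+\psi(\bw)+\frac{3\tau^3}{\theta^2}\ell\|\bu\|+\frac{\beta\rho}{8\Lambda^2}\ell^2.
\]
\end{lemma}

\begin{proof}
Fix $\kappa$, and let a superscript $\nu\in[0,1]$ refer to the admissible function $f+\nu\psi$. As functions of $\nu$, the minimum values $U^\nu$ and $D^\nu$ are continuous and concave, with supergradients $\psi(\hat\bw^\nu)$ and $\psi(\bar\bw^\nu)$. Hence, by Lemma~\ref{lem:eb}(i),
\[
 W^1-W^0=U^1-U^0+\int_0^1\big(\psi(\hat\bw^\nu)-\psi(\bar\bw^\nu)\big)\,d\nu
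 \le\psi(\hat\bw^0)+\chi\ell\sup_\nu\|\bQ\bar\bw^\nu\|.
\]
Let $\bd=\bar\bw^\nu-\bar\bw^0$, with $\bs$-part $\bd_s$. Adding the strong convexity inequalities at these two minimizers gives
\[
 b\|\bd_s\|^2+\kappa\|\bQ\bd\|^2\le\nu\big(\psi(\bar\bw^0)-\psi(\bar\bw^\nu)\big)\le\ell\|\bd_s\|.
\]
Thus $\|\bQ\bd\|\le\ell/(2\sqrt{b\kappa})$. Lemma~\ref{lem:eb}(ii) gives $\|\bQ\bar\bw^0\|\le\|\bu\|$ and $\psi(\hat\bw^0)\le\psi(\bw)+2\kappa\ell\|\bu\|$, so
\begin{equation}\label{eq:Wswitch}
 W_\kappa^1-W_\kappa^0\le\psi(\bw)+3\kappa\ell\|\bu\|+\frac{\chi\ell^2}{2\sqrt{b\kappa}}.
\end{equation}

The same addition of inequalities shows that $\prox_{f+\psi}$ and $\prox_f$ differ by at most $\ell$ at each point. So do $\J_{f+\psi}$ and $\J_f$, because $\J_f=(\bP-\bQ)\prox_f+\bQ$. Since $\J_f$ and $\mathrm{Id}-\J_f$ are nonexpansive, the two orbits of $\ze$ differ by at most $j\ell$ after $j$ sweeps, and $\|\bu_j^1-\bu_j^0\|\le(j+1)\ell$. Using $\|\bu_j^0\|\le\|\bu\|$, we get
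\begin{equation}\label{eq:Rswitch}
 \tau\sum_{j<\tau}\big(\|\bu_j^1\|^2-\|\bu_j^0\|^2\big)\le2\tau^3\ell\|\bu\|+\tau^4\ell^2.
\end{equation}
Insert~\eqref{eq:Wswitch} and~\eqref{eq:Rswitch} into~\eqref{eq:V}. The coefficient of $\ell\|\bu\|$ is at most $3\sigma+2\tau^3\le3\tau^3/\theta^2$. As $\sigma^{-1/2}\le\theta\tau^{-1/2}$, the coefficient of $\ell^2$ is at most
\[
 \theta\Big(\frac\chi{\sqrt{b\tau}}+\tau^4\Big)\le\theta\tau^4\big(1+\sqrt{\rho/\beta}\big)\le\frac{\beta\rho}{8\Lambda^2}.\qedhere
\]
\end{proof}

We now return to TrISSAPL and write $\bz^{(k+1)}$ for the output $\hat\bz$ of iteration $k$. If this iteration ends a stage, the quantities with index $k+1$ below are formed on the old index set, before the reset. This is possible because $\phi_c'(0)$ is finite. Put $\hat\bu=0$ in case (A), and let
\[
 \tilde g^{(k)}(\bs,\bt)=g^{(k)}(\bs,\bt)-\langle\hat\bu,\bs-\bz^{(k+1)}\rangle.
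\]
In both cases, \eqref{eq:pair} holds for $f=\tilde g^{(k)}/\rho$ and $\ze=\ze^{(k+1)}$, with vectors that we denote by $\bw^{(k+1)}=(\bz^{(k+1)},\bt^{(k+1)})$, $\bv^{(k+1)}$ and $\bu^{(k+1)}$. In case (A) they come from the last sweep. In case (B), $\bw^{(k+1)}$ and $\bv^{(k+1)}$ are the two terms of $Z(\hat\bz,\bmu)$, and $\bu^{(k+1)}=0$. For this $f$ and $\ze$, write $\hat\bw_\kappa=(\bs_\kappa^{(k)},\bB\bs_\kappa^{(k)})$. Finally, set
\begin{gather*}
 H_k=\rho V_{g^{(k)}/\rho}(\ze^{(k)}),\qquad\tilde H_k=\rho V_{\tilde g^{(k)}/\rho}(\ze^{(k+1)}),\\
 d_k=\|\bz^{(k+1)}-\bz^{(k)}\|,\qquad\epsilon_k=2\sigma\|\bu^{(k+1)}\|,\qquad r_k=d_k+\epsilon_k.
\end{gather*}
By Lemma~\ref{lem:eb}(ii),
\begin{equation}\label{eq:near}
 \|(\bs_\kappa^{(k)},\bB\bs_\kappa^{(k)})-\bw^{(k+1)}\|\le\epsilon_k.
\end{equation}

\begin{lemma}\label{lem:dec}
At every iteration of a stage, $\Phi(\bs_\sigma^{(k)})+F(\bB\bs_\sigma^{(k)})\le H_k$ and
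\begin{equation}\label{eq:dec}
 0\le H_{k+1}\le H_k-\frac\beta8d_k^2-\frac{\Lambda^2}\beta\epsilon_k^2.
\end{equation}
\end{lemma}

\begin{proof}
In case (A), \eqref{eq:firm} shows that the residual of every sweep has norm at least $\|\bu^{(k+1)}\|$. Lemma~\ref{lem:sweep} and~\eqref{eq:T} give
\begin{equation}\label{eq:A}
 \tilde H_k\le H_k-25\Gamma\|\bu^{(k+1)}\|^2.
\end{equation}
The first claim then follows from~\eqref{eq:major} and~\eqref{eq:Vlow}. In case (B), Lemma~\ref{lem:eb}(ii), strong convexity, \eqref{eq:test} and~\eqref{eq:Vlow} give
\begin{equation}\label{eq:B}
 \tilde H_k=\hat\E^{(k)}(\bz^{(k+1)})\le\min\hat\E^{(k)}+\frac{\|\hat\bu\|^2}{2\beta}\le H_k+\frac\beta8d_k^2.
\end{equation}
Here $\bs_\sigma^{(k)}=\bz^{(k+1)}$, and the first claim follows from~\eqref{eq:major}.

In either case, $g^{(k+1)}-\tilde g^{(k)}$ depends only on $\bs$ and is Lipschitz with constant $(L_c+\frac32\beta)d_k\le\Lambda d_k$. By~\eqref{eq:major}, its value at $\bw^{(k+1)}$ is at most $-\frac\beta2d_k^2$. Lemma~\ref{lem:switch} with $\ell=\Lambda d_k/\rho$ yields
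\begin{equation}\label{eq:C}
\begin{split}
 H_{k+1}&\le\tilde H_k-\frac\beta2d_k^2+\frac{3\tau^3\Lambda}{\theta^2}d_k\|\bu^{(k+1)}\|+\frac\beta8d_k^2\\
 [\text{ by Young's inequality }]\ &\le\tilde H_k-\frac\beta4d_k^2+18\Gamma\|\bu^{(k+1)}\|^2.
\end{split}
\end{equation}
Combine this with~\eqref{eq:A} or~\eqref{eq:B}, and note that $7\Gamma\ge4\sigma^2\Lambda^2/\beta$. This gives the upper bound in~\eqref{eq:dec}. The lower bound follows from~\eqref{eq:Vlow} and $g^{(k+1)}\ge0$.
\end{proof}

Stationarity puts no condition on zero entries, so one may worry that truncation removes entries at a high cost in the objective. The next proposition bounds this cost. It is not needed for convergence.

\begin{proposition}\label{prop:level}
Suppose that $c\le|x_j^{(0)}|$ for all $j\in S^{(0)}$, and let $0<\delta\le1$. If $\Lambda$ is large enough, independently of $\rho$, then $\E(\bx^{(k)})\le\E(\bx^{(0)})+\delta$ for all $k$.
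\end{proposition}

\begin{proof}
Let $\E_c(\bx)=\sum_{j\in\supp(\bx)}\phi_c(|x_j|)+F(\bA\bx)$. Then $\E_c\ge\E$, with equality at $\bx^{(0)}$. Consider a stage that starts at iteration $m$ with $\E_c(\bx^{(m)})\le\E(\bx^{(0)})+1$. All bounds below are independent of $\Lambda$, $\rho$ and the stage.

We have $\ze^{(m)}=Z(\bz^{(m)},\bmu)$, and $\bxi=\nabla\Phi(\bz^{(m)})+\bB^T\bmu$ is bounded because $\E$ is coercive. For $f=(g^{(m)}-\langle\bxi,\bs-\bz^{(m)}\rangle)/\rho$, relation~\eqref{eq:pair} holds at $\ze^{(m)}$ with $\bu=0$. Lemmas~\ref{lem:eb} and~\ref{lem:switch} give
\[
 H_m\le\E_c(\bx^{(m)})+\frac{\beta\|\bxi\|^2}{8\Lambda^2}.
\]
By Lemma~\ref{lem:dec} and~\eqref{eq:near}, each $\bz^{(k+1)}$ produced in this stage lies within $\sqrt{\beta H_m}/\Lambda$ of a point at which $\Phi+F\circ\bB$ is at most $H_m$. This function is coercive and locally Lipschitz. Hence $\E_c(\bx^{(k+1)})\le\E_c(\bx^{(m)})+C/\Lambda$ for a constant $C$. Take $\Lambda\ge C\sfN/\delta$ and use induction over the stages.
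\end{proof}

If the support becomes empty, the sequence stays at the stationary point $0$ and there is nothing more to prove. From now on we consider the remaining case, in which the last stage is infinite, and $S$ denotes its support. The constants in $O(\cdot)$ are independent of $k$.

By~\eqref{eq:dec}, $H_k$ decreases to a limit $H^*$ and $r_k\to0$. Let $\bmu^{(k+1)}\in\partial F(\bt^{(k+1)})$ be the $\bt$-part of $\rho\bv^{(k+1)}$. No entry of $\bz^{(k+1)}$ vanishes, so the $\bs$-part is $\nabla\Phi(\bz^{(k+1)})+O(d_k)$. Since $\bP\bv^{(k+1)}$ and $\bQ\bw^{(k+1)}$ are $O(r_k)$, we obtain
\begin{equation}\label{eq:kkt}
 \nabla\Phi(\bz^{(k+1)})+\bB^T\bmu^{(k+1)}=O(r_k),\qquad\bB\bz^{(k+1)}-\bt^{(k+1)}=O(r_k).
\end{equation}
This leads to an explicit lower bound for the iterates, in the spirit of~\cite{CXY} and~\cite[Theorem 4.3]{LZW}.

\begin{theorem}\label{thm:bound}
The sequence $\{(\bz^{(k)},\bt^{(k)},\bmu^{(k)})\}$ is bounded, and every cluster point of $\{\bx^{(k)}\}$ is a stationary point of $\E$. There is $c'>c$ such that $|x_j^{(k)}|\ge c'$ for all $j\in S$ and all large $k$.
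\end{theorem}

\begin{proof}
By Lemma~\ref{lem:dec} and coercivity, $\{\bs_\sigma^{(k)}\}$ is bounded. So is $\{\bw^{(k)}\}$ by~\eqref{eq:near}, and so is $\{\bmu^{(k)}\}$ since $\partial F$ is locally bounded.

Take a subsequence along which $(\bz^{(k)},\bmu^{(k)})\to(\bz^*,\bmu^*)$ and each $z_j^{(k)}$ has a constant sign $\eta_j\in\{\pm1\}$. By~\eqref{eq:kkt}, $\bmu^*\in\partial F(\bB\bz^*)$ and
\begin{equation}\label{eq:lim}
 \eta_j\phi_c'(|z_j^*|)+(\bB^T\bmu^*)_j=0,\quad\forall j\in S.
\end{equation}
Multiplying by $z_j^*$ and summing gives $\langle\bmu^*,\bB\bz^*\rangle\le0$. By convexity $F(\bB\bz^*)\le F(0)$, that is, $\|\bB\bz^*-\by\|_q\le\|\by\|_q$. H\"older's inequality now gives $|(\bB^T\bmu^*)_j|\le G$. Thus $\phi_c'(|z_j^*|)\le G<\phi'(c)$, so $|z_j^*|>c$, and~\eqref{eq:lim} becomes~\eqref{eq:stat}. The last claim follows from compactness of the set of cluster points.
\end{proof}

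We next express the merit function through the restricted objective and its Lagrangian,
\[
 \E_S(\bz)=\|\bz\|_p^p+F(\bB\bz),\qquad\cL(\bz,\bt,\bmu)=\|\bz\|_p^p+F(\bt)+\langle\bmu,\bB\bz-\bt\rangle.
\]

\begin{lemma}\label{lem:rep}
Let $\omega_k=(\bz^{(k+1)},\bt^{(k+1)},\bmu^{(k+1)})$ and $\kappa\in\{\tau,\sigma\}$. For large $k$,
\begin{gather}
 \dist(0,\partial\E_S(\bs_\kappa^{(k)}))=O(r_k),\qquad\dist(0,\partial\cL(\omega_k))=O(r_k),\label{eq:sub}\\
 H_{k+1}\le2(1-\theta)\E_S(\bs_\sigma^{(k)})+2\theta\E_S(\bs_\tau^{(k)})-\cL(\omega_k)+O(r_k^2).\label{eq:rep}
\end{gather}
Moreover, $\E(\bx^{(k)})$, $\E_S(\bs_\kappa^{(k)})$ and $\cL(\omega_k)$ all tend to $H^*$.
\end{lemma}

\begin{proof}
By Theorem~\ref{thm:bound} and~\eqref{eq:near}, $\Phi$ coincides with $\|\cdot\|_p^p$ near $\bz^{(k+1)}$ and $\bs_\kappa^{(k)}$ for large $k$. Also $\|\bs_\kappa^{(k)}-\bz^{(k)}\|\le r_k$. The second estimate in~\eqref{eq:sub} follows from~\eqref{eq:kkt}. The first is obtained in the same way as~\eqref{eq:kkt}, from the subgradient $\hat\bv$ at $\hat\bw_\kappa$ with $\bP\hat\bv=\kappa^{-1}\bP(\bw^{(k+1)}-\hat\bw_\kappa)=O(r_k)$.

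By~\eqref{eq:major} and~\eqref{eq:near}, $\rho U_\kappa=\E_S(\bs_\kappa^{(k)})+O(r_k^2)$. Omitting the superscript $(k+1)$, we have $\bQ\bw=\bQ(0,\bt-\bB\bz)$, so
\[
 \rho\langle\bv,\bQ\bw\rangle=\rho\langle\bv-\bP\bv,(0,\bt-\bB\bz)\rangle=\langle\bmu,\bt-\bB\bz\rangle+O(r_k^2).
\]
Lemma~\ref{lem:eb}(ii) and~\eqref{eq:major} then give $\rho D_\kappa=\cL(\omega_k)+O(r_k^2)$, and the sum in~\eqref{eq:V} is $O(r_k^2)$. Therefore~\eqref{eq:rep} holds as an equality with $\tilde H_k$ in place of $H_{k+1}$. Now~\eqref{eq:rep} follows from~\eqref{eq:C}.

By uniform continuity on bounded sets, $\E_S(\bs_\kappa^{(k)})$, $\cL(\omega_k)$, and hence $\tilde H_k$, differ from $\E(\bx^{(k+1)})$ by $o(1)$. Finally, $\tilde H_k\to H^*$ by~\eqref{eq:A}--\eqref{eq:C}.
\end{proof}

We can now prove the main result. The form of the \L ojasiewicz inequality that we use is recalled in the appendix.

\begin{theorem}\label{thm:main}
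Let $0<p<1\le q<\infty$, and let $\bA$, $\by$, $\bx^{(0)}$ and $\alpha,\beta,\rho>0$ be arbitrary. Let $c$ satisfy~\eqref{eq:c} and $\sfT$ satisfy~\eqref{eq:T}; in particular, $\sfT=1$ is allowed for all large $\rho$. Then every sequence $\{\bx^{(k)}\}$ generated by {\rm TrISSAPL} satisfies $\sum_k\|\bx^{(k+1)}-\bx^{(k)}\|<\infty$ and converges to a stationary point $\bx^*$ of $\E$.
\end{theorem}

\begin{proof}
Let $e_k=H_k-H^*\ge0$. Apply Lemma~\ref{lem:loj} to $\E_S$ and $\cL$. Together with Lemma~\ref{lem:rep} and~\eqref{eq:dec}, it yields $\gamma\in[\frac12,1)$ and $C>0$ such that, for large $k$,
\begin{equation}\label{eq:KL}
 e_{k+1}^\gamma\le Cr_k,\qquad r_k^2\le C(e_k-e_{k+1}).
\end{equation}
By concavity, $(1-\gamma)(e_k-e_{k+1})\le e_k^\gamma(e_k^{1-\gamma}-e_{k+1}^{1-\gamma})$. Hence $r_k^2\le C'r_{k-1}(e_k^{1-\gamma}-e_{k+1}^{1-\gamma})$ with $C'=C^2/(1-\gamma)$, and so
\[
 2r_k\le r_{k-1}+C'\big(e_k^{1-\gamma}-e_{k+1}^{1-\gamma}\big).
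\]
Summation, as in~\cite{ABS}, gives $\sum_kr_k<\infty$. Since $d_k\le r_k$, the sequence has finite length. Its limit is stationary by Theorem~\ref{thm:bound}.
\end{proof}

For the $\ell_1$ fidelity, the conclusion is stronger.

\begin{theorem}\label{thm:q1}
In Theorem~\ref{thm:main}, let $q=1$.
\begin{enumerate}
\item There are $C>0$ and $\lambda\in(0,1)$ such that $\|\bx^{(k)}-\bx^*\|\le C\lambda^k$ for all $k$.
\item If {\rm(B)} is used at all but finitely many iterations, then $\bx^{(k)}=\bx^*$ for all large $k$. In particular, this holds for every sequence generated by {\rm InISSAPL}.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\bz^*=\bx^*_S$. Its entries are nonzero and $\E_S(\bz^*)=H^*$. We claim that if $\bz_l\to\bz^*$ and $\partial\E_S(\bz_l)\ni\bxi_l\to0$, then
\begin{equation}\label{eq:below}
 \bz_l=\bz^*\quad\text{or}\quad\E_S(\bz_l)<H^*\qquad\text{for each large }l.
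\end{equation}
It suffices to treat each of the finitely many subsequences on which the signs of $\bz_l$ and $\bB\bz_l-\by$, including zeros, are constant. Let $K$ be the closure of the set of all points with these signs. It is convex and contains $\bz^*$. On $K$ the fidelity is affine, so $\E_S$ is strictly concave. The residuals that vanish at $\bz_l$ vanish on all of $K$. Therefore
\[
 \E_S(\bz)\le\E_S(\bz_l)+\langle\bxi_l,\bz-\bz_l\rangle,\quad\forall\bz\in K.
\]
Letting $l\to\infty$ shows that $\bz^*$ maximizes $\E_S$ on $K$. The maximizer is unique, which proves~\eqref{eq:below}.

(i) By~\eqref{eq:sub} and~\eqref{eq:below}, $\E_S(\bs_\kappa^{(k)})\le H^*$ for large $k$. Write $\omega_k=(\bz,\bt,\bmu)$. Once $\bt$ is close to $\bB\bz^*$, a check of each coordinate gives
\[
 F(\bB\bz^*)=F(\bt)+\langle\bmu,\bB\bz^*-\bt\rangle.
\]
Also, $\Phi$ is strongly concave near $\bz^*$. Thus, for some fixed $\delta>0$,
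\[
\begin{split}
 H^*&\le\cL(\omega_k)+\langle\nabla\Phi(\bz)+\bB^T\bmu,\bz^*-\bz\rangle-\delta\|\bz^*-\bz\|^2\\
 [\text{ by~\eqref{eq:kkt} }]\ &\le\cL(\omega_k)+O(r_k^2).
\end{split}
\]
Now~\eqref{eq:rep} gives $e_{k+1}=O(r_k^2)$. By the second inequality in~\eqref{eq:KL}, $e_k$ decreases geometrically. Hence $r_k$ and $\|\bx^{(k)}-\bx^*\|\le\sum_{l\ge k}r_l$ are bounded by geometric sequences.

(ii) For large $k$, strong convexity, \eqref{eq:test} and~\eqref{eq:major} give
\[
 \E_S(\bz^{(k)})=\hat\E^{(k)}(\bz^{(k)})\ge\hat\E^{(k)}(\bz^{(k+1)})-\|\hat\bu\|d_k+\frac\beta2d_k^2\ge\E_S(\bz^{(k+1)}).
\]
So $\E_S(\bz^{(k+1)})\ge H^*$. In case (B) we have $\bz^{(k+1)}=\bs_\sigma^{(k)}$, and thus~\eqref{eq:sub} and~\eqref{eq:below} force $\bz^{(k+1)}=\bz^*$ for all large $k$.
\end{proof}

\begin{remark}
Finite termination is classical for successive linearization of a concave function on a polyhedron, where each iterate is a vertex~\cite{Mangasarian}. In Theorem~\ref{thm:q1}(ii) the steps are proximal and inexact, and neither the iterates nor the limit need be vertices.
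\end{remark}

\section{Algorithm implementation}\label{sec:impl}

Write the subproblem as the minimization of $g^{(k)}(\bs,\bt)$ subject to $\bz=\bs$ and $\bB\bz=\bt$, with multipliers $\bla$ and $\bmu$. The state is $\ze=(\bz,\bB\bz)+\rho^{-1}(\bla,\bmu)$, where $\bla+\bB^T\bmu=0$. In these variables, \eqref{eq:sweep} reads as follows.

\begin{mdframed}[frametitle={ADMM: One Sweep},frametitlerule=true]
\begin{enumerate}
\item[1.] With $\xi_j=\beta z_j^{(k)}+\rho z_j+\lambda_j$, compute
\begin{align*}
 s_j&=\frac{\sgn(\xi_j)}{\beta+\rho}\max\big\{|\xi_j|-\phi_c'(|z_j^{(k)}|),0\big\},\\
 t_i&=\arg\min_t\ \frac1{q\alpha}|t-y_i|^q+\frac\rho2\Big(t-(\bB\bz)_i-\frac{\mu_i}\rho\Big)^2.
\end{align*}
\item[2.] Solve $(\mathbf I+\bB^T\bB)\bz^+=\bs+\bB^T\bt$.
\item[3.] Set $\bla^+=\bla+\rho(\bz^+-\bs)$ and $\bmu^+=\bmu+\rho(\bB\bz^+-\bt)$.
\end{enumerate}
\end{mdframed}

Indeed, step 1 computes $\bw=\prox_f(\ze)$, step 2 gives $(\bz^+,\bB\bz^+)=\bP\bw$, and step 3 gives $\rho^{-1}(\bla^+,\bmu^+)=\bQ\ze-\bQ\bw=\bQ\bv$. The matrix in step 2 changes only when the support shrinks.

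Besides the cap, this differs from the inner solver of~\cite[section 5]{LZW} in four respects. The two penalty parameters are equal, the proximal term is placed in step 1, the thresholded vector $\bs$ is returned, and the multipliers are not reset to zero.

\section{Conclusions}\label{sec:concl}

We showed that iterative support shrinking converges globally for every $q\ge1$ with a bounded amount of work per iteration and no accuracy test. For $q=1$ the rate is linear for all data, and the tested version terminates finitely. The bound~\eqref{eq:T} is a worst-case sufficient condition. Its constants are not optimized and $\chi$ can be very large, so it should not be read as a practical choice of parameters. We leave open the sharp dependence of $\sfT$ on $\bA$ and $\rho$.

\section{Appendix}

We use the following two-sided \L ojasiewicz inequality. It applies to $\E_S$ and $\cL$ for all real $p$ and $q$ in our range.

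\begin{lemma}[\cite{BDLS,Miller}]\label{lem:loj}
Let $h:\R^m\to\R$ be continuous and definable in the real field expanded by the power functions $x\mapsto x^a$ $(x>0,\ a\in\R)$. Let $\{\omega_k\}$ be bounded, with $h(\omega_k)\to h^*$. Then, for every $\gamma<1$ close enough to $1$, there is $C>0$ such that
\[
 |h(\omega_k)-h^*|^\gamma\le C\dist(0,\partial h(\omega_k))\quad\text{for all large }k.
\]
\end{lemma}

\begin{proof}
By~\cite{Miller}, this structure is o-minimal, and each definable function of one variable is either zero near $0^+$ or asymptotic there to a multiple of a power. The nonsmooth KL inequality of~\cite{BDLS} provides $\delta>0$ and a continuous increasing definable function $\varphi$ on $[0,\delta)$, of class $C^1$ on $(0,\delta)$, such that
\[
 \varphi'(|h(\omega)-h^*|)\dist(0,\partial h(\omega))\ge1
\]
for all $\omega$ in a given bounded set with $0<|h(\omega)-h^*|<\delta$. Since $\varphi'$ is definable and integrable at $0$, we have $\varphi'(s)=O(s^{-\gamma})$ for some $\gamma<1$, and then for every larger $\gamma$.
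\end{proof}

\end{document}
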